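# Exact Rate Exponents for Tree-Sums with a Prescribed Number of Trees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A sum of a few decision trees can be far more accurate than one tree with the same number of splits. This is usually explained by disentanglement: each tree fits one additive component of the regression function. We determine how much any given number of trees can achieve. To a smooth function $f$ and an integer $T$ we attach an effective dimension $\kappa_T(f)$, defined by covering with $T$ boxes a polyhedron that records the interactions of $f$. Up to logarithmic factors, the best sum of $T$ axis-aligned trees with $m$ splits has approximation error $m^{-1/\kappa_T}$, and the best $T$ tree structures have least squares risk $n^{-2/(\kappa_T+2)}$. The lower bounds hold for each individual function and for arbitrary splits. The effective dimension is $\lceil d/T\rceil$ for an additive function of $d$ features, $1+1/T$ for a two-way interaction, and asymptotically $d/\log T$ for a $d$-way interaction when $1\ll\log T\ll d$. For interactions of order $r\ge2$, order $(\log n/\log\log n)^{r-1}$ trees are necessary and sufficient for the rate $n^{-2/3}$ up to logarithms. Finally, for $K$ additive blocks of largest size $d_{\max}$, one tree per block is the best use of $K$ trees if and only if $d>K(d_{\max}-1)$. Otherwise, trees that mix blocks are better by a power of $n$.

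## 1. Introduction

Tree-sums are attractive when a model has to be inspected by a person, since a prediction is found by following one path in each tree and adding the results. Such a model has two sizes. The number of splits $m$ measures how long it takes to write down, and the number of trees $T$ is the number of rules that enter each prediction. The FIGS algorithm of Tan et al. [1] limits $m$ and lets the data choose $T$. Its authors suggest controlling the two separately. This raises a basic question: *for a given number of splits, what is each additional tree worth?*

Existing theory covers two cases. For an additive function of $d$ features, a single honest tree has risk at least of order $n^{-2/(d+2)}$ [2]. For a sum of $K$ functions of disjoint blocks of features, one tree per block attains $n^{-2/(d_{\max}+2)}$, where $d_{\max}$ is the size of the largest block [1]. These results suggest that the right number of trees is the number of additive components.

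A toy example shows that *extra trees help even when there is nothing to disentangle*. Let $f=x_1x_2$. A single square grid with $m$ cells has error of order $m^{-1/2}$. Now let $a,b$ be the values of $x_1,x_2$ rounded down to multiples of $h^2$, and let $\bar a,\bar b$ be their values rounded down to multiples of $h$, where $1/h$ is an integer. Then
$$
x_1x_2=a\bar b+\bar a(b-\bar b)+O(h^2).
$$
Each of the two terms is a tree with $h^{-3}$ leaves, so two trees have error $m^{-2/3}$. Constructions of this kind are classical in numerical analysis. The difficulty is to find the best one, and to show that trees cannot do better by varying the shapes of their leaves from place to place.

We solve both problems at the level of exponents, for every $T$ and every pattern of interactions. The answer is an effective dimension $\kappa_T(f)\in[1,d]$, which takes the place of $d$ in the rates for a single tree. It tells us how many trees remove the curse of dimensionality, and exactly when one tree per block is optimal.

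Sec. 2 defines the effective dimension and Sec. 3 reviews related work. Sec. 4 summarizes the rates, Sec. 5 applies them to disentanglement, and Sec. 6 discusses their limits. Formal statements and all proofs are in the Supplement.

## 2. Effective dimension: Definition and assumptions

A tree structure is a partition of $[0,1]^d$ into boxes of positive volume, called leaves, obtained by recursive axis-aligned splits. A tree may have no splits. For a collection $\mathcal C$ of $T$ tree structures, let $\mathcal F(\mathcal C)$ be the linear span of the indicators of their leaves. Its elements are the tree-sums implementable with $\mathcal C$. We write $|G|$ for volume, $\#S$ for cardinality and $\log$ for the natural logarithm.

**Interactions.** For nonempty $S\subseteq[d]$, put $\partial_S=\prod_{i\in S}\partial/\partial x_i$. We say that $f$ has *continuous mixed derivatives* if every partial derivative that uses each variable at most once exists and is continuous on $[0,1]^d$. The interactions of such a function are
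$$
\Gamma(f)=\{S\ne\emptyset:\ \partial_Sf\not\equiv0\}.
$$
An *interaction family* is a nonempty family of nonempty subsets of $[d]$ that is closed under taking nonempty subsets. If $f$ is not constant, $\Gamma(f)$ is one. To such a family we associate the polyhedron
$$
\mathcal P(\Gamma)=\{u\in[0,1]^d:\ \|u\|_1=1,\ \operatorname{supp}u\in\Gamma\}.
$$
For an additive function this is a set of vertices $e_i$. For $x_1x_2\cdots x_d$ it is the whole probability simplex, which we denote by $\Delta_d$.

**Covers.** Vectors $v_1,\dots,v_T\in[0,\infty)^d$ *cover* a nonempty set $W\subseteq\Delta_d$ if every $u\in W$ satisfies $u\le v_t$ coordinatewise for some $t$. Define
$$
\kappa_T(W)=\min\Big\{\max_{t\le T}\|v_t\|_1:\ v_1,\dots,v_T\text{ cover }W\Big\},
\qquad
\kappa_T(f)=\kappa_T\big(\mathcal P(\Gamma(f))\big).
$$
The minimum exists by compactness and lies in $[1,d]$. A *finite witness* for $\mathcal P(\Gamma)$ is a finite subset $W$ with $\kappa_T(W)=\kappa_T(\mathcal P(\Gamma))$.

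The definition has the following meaning. To reach accuracy $\varepsilon$, a model must detect an interaction on boxes with sides $\varepsilon^{u_1},\dots,\varepsilon^{u_d}$, for every $u\in\mathcal P(\Gamma(f))$. A tree whose leaves have sides $\varepsilon^{v_1},\dots,\varepsilon^{v_d}$ can do so when $u\le v$, and it has $\varepsilon^{-\|v\|_1}$ leaves.

**Assumption A.** The function $f$ is not constant and has continuous mixed derivatives. There is a point at which $\partial_Sf\ne0$ for all inclusion-maximal $S\in\Gamma(f)$ simultaneously.

This holds for every nonconstant function that is real-analytic, or additive and $C^1$. It also holds for the block models of Sec. 5. For approximation of $C^\infty$ functions, Theorem 5 removes the condition on the common point.

**Generative model.** The feature vector $\mathbf x$ has a distribution $\pi$ on $[0,1]^d$ whose density lies between constants $0<\pi_{\min}\le\pi_{\max}<\infty$. The features may be dependent. The response is $y=f(\mathbf x)+\xi$, where $\mathbb E\{\xi\mid\mathbf x\}=0$ and $\mathbb E\{\xi^2\mid\mathbf x\}=\sigma^2\in(0,\infty)$.

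## 3. Related work and its relation to the effective dimension

The closest results are the single-tree lower bound of Tan, Agarwal and Yu [2] and the oracle upper bound in [1]. The first has our exponent for $T=1$ and additive $f$. The second corresponds to one particular cover, the indicator vectors of the blocks. It assumes independent blocks but only $C^1$ components, and it is minimax optimal over that class. Our improvement on it uses mixed derivatives. We show that one tree per block cannot benefit from this extra smoothness, even for polynomials.

When the number of trees is large, mixed smoothness is known to give the rate $n^{-2/3}$ up to logarithms. Fang, Guntuboyina and Sen [3] prove this for least squares under a bound on the Hardy–Krause variation. Ki and Guntuboyina [4] prove it for a constrained least squares fit over sums of arbitrarily many trees. McCartan and Huang [5] show that about $n^{1/3}$ random trees from the BART prior suffice. These works do not determine how many trees are necessary. Trade-offs between the number and size of trees have been studied for exact classification by majority vote [6, 7], which is a different, combinatorial problem.

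Our upper bound is a sparse grid construction [8, 9]. Writing a sparse grid as a sum of anisotropic full grids is the combination technique of Griebel, Schneider and Zenger [10], which uses order $(\log m)^{d-1}$ grids. The toy example is its two-scale version [11]. What we add on this side is the optimal choice of $T$ grids. Rates for individual functions, and gains from summing over several partitions, have also been studied for convex cells of arbitrary orientation [12, 13].

To our knowledge, the matching lower bound for sums over arbitrary box partitions is new. It uses two familiar tools. One is the sign cancellation that makes parity hard for decision trees. The other is the box inequality of extremal hypergraph theory [14, 15]. Our least squares upper bound follows the argument of Cohen, Davenport and Leviatan [16].

## 4. Rates for sums of $T$ trees

**Approximation error.** Let $e_{T,m}(f)$ be the infimum of $\|f-g\|_{L^2(\pi)}$ over sums $g$ of $T$ trees with at most $m$ splits in total. Theorem 1 shows that
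$$
e_{T,m}(f)=m^{-1/\kappa_T(f)}\,(T\log m)^{O(1)},
$$
where the $O(1)$ exponent may have either sign. The lower bound does not depend on how the model is fitted. It therefore applies to every output of FIGS or of gradient boosting with $T$ trees.

**Oracle generalization error.** As in [1], let an oracle choose the tree structures, and fit the leaf values by least squares on $n$ samples. Theorem 6 shows that the best achievable risk is
$$
n^{-2/(\kappa_T(f)+2)}\,(T\log n)^{O(1)}.
$$
The structures that attain this rate are uniform grids, and they depend on $f$ only through $\Gamma(f)$. For fixed $T$, both results hold up to constant factors whenever there is a finite witness.

**Values of the effective dimension.** Table 1 lists the values obtained in Theorem 7. For an additive function, $T$ trees divide the dimension by $T$, up to rounding. For a high-order interaction they divide it only by $\log T$.

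| Regression function | Number of trees | $\kappa_T$ |
|---|---|---|
| Depends on $s$ features | $T=1$ | $s$ |
| Additive, depends on $s$ features | any $T$ | $\lceil s/T\rceil$ |
| $x_1x_2$ | any $T$ | $1+1/T$ |
| $x_1\cdots x_d$ | $T=2$ | $d-\lfloor d^2/4\rfloor/d$ |
| $x_1\cdots x_d$ | $1\ll\log T\ll d$ | $(1+o(1))\,d/\log T$ |
| Largest interaction of order $r\ge2$ | $T\to\infty$, $d$ fixed | $1+\Theta(T^{-1/(r-1)})$ |

*Table 1. Effective dimensions. The first four rows have finite witnesses. The products may be replaced by any function with the same interactions.*

**No fixed number of trees gives the univariate rate for an interaction.** For $x_1x_2$ the oracle risk is of order $n^{-2T/(3T+1)}$, so every additional tree improves the exponent. In general, the rate $n^{-2/3}$ is reached up to logarithms exactly when $T$ is at least of order $(\log n/\log\log n)^{r-1}$ (Corollary 8).

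## 5. When is disentanglement optimal?

Consider the block model of [1],
$$
f(\mathbf x)=\sum_{k=1}^Kf_k(\mathbf x_{I_k}),\tag{1}
$$
where $I_1,\dots,I_K$ partition $[d]$, $d_k=\#I_k$ and $d_{\max}=\max_kd_k$. Assume that each $f_k$ has continuous mixed derivatives and that $\partial_{I_k}f_k\not\equiv0$. A collection of $K$ trees is *disentangled* if tree $k$ splits only on features in $I_k$.

**One tree per block is optimal exactly for balanced blocks.** Theorem 9 shows that the best disentangled collection has risk of order exactly $n^{-2/(d_{\max}+2)}$. This is the best rate for $K$ trees if and only if $d>K(d_{\max}-1)$. When this inequality fails, the trees of the small blocks can take over part of the work on the large blocks.

**An example with four features.** Let $f=x_1+x_2x_3x_4$. Two disentangled trees give the rate $n^{-2/5}$. The optimal rate for two trees is $n^{-3/7}$. It comes from the cover
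$$
v_1=(0,1,1,\tfrac23),\qquad v_2=(1,\tfrac13,\tfrac13,1),
$$
in which the second tree splits on all four features.

**Mixing blocks helps only when trees are scarce.** With one large block and $K-1$ single features, disentanglement can multiply the effective dimension by about $\log K$. On the other hand, once $T$ is large enough that $\kappa_T<2$, the optimal exponent is attained by trees that each stay inside one block. This weaker property allows several trees per block. It is the one that [1] proves for FIGS in the large-sample limit with independent blocks.

## 6. Discussion

Separating additive components is one use of a sum of trees. A second is to resolve one interaction with leaves of several shapes. The effective dimension accounts for both. Several questions remain.

**Optimization.** We have characterized the model class. We do not know whether the greedy splits of FIGS attain $\kappa_T$ in the presence of interactions.

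**Regularization.** The statistical lower bound concerns unpenalized least squares, with structures that do not depend on the training sample. It does not cover shrinkage of the leaf values. The approximation lower bound has neither restriction.

**Lower-order factors.** Our constants and powers of logarithms grow quickly with $d$, so the results describe asymptotic rates and say little about models with a dozen splits. We do not know whether the logarithms can be removed when there is no finite witness.

# Supplement

Sec. S1 treats approximation and Sec. S2 treats generalization. Sec. S3 evaluates the effective dimension, Sec. S4 treats disentanglement, and Sec. S5 contains two helper lemmas.

Throughout, $c$ and $C$ are positive constants that may depend on $d,f,\pi,\sigma$, and $A$ is a positive constant that depends only on $d$. They may change from line to line. Unless $T$ is declared fixed, they do not depend on $T$.

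## S1. Approximation by sums of $T$ trees

**Theorem 1 (Approximation exponent).** *Let $f$ satisfy Assumption A. For all $T\ge1$ and $m\ge3$, with $\kappa=\kappa_T(f)$,*
$$
c\,(T\log m)^{-A}\,m^{-1/\kappa}\ \le\ e_{T,m}(f)\ \le\ C\,T^{A}\,m^{-1/\kappa}.
$$
*If $T$ is fixed and there is a finite witness, then $e_{T,m}(f)\asymp m^{-1/\kappa}$.*

### S1.1. A cover gives a tree-sum

**Lemma 2 (Sums of grids).** *Let $\Gamma$ be an interaction family, let $v_1,\dots,v_T$ cover $\mathcal P(\Gamma)$ with $\|v_t\|_1\le\kappa$, and let $L\ge0$. There is a collection $\mathcal C$ of $T$ trees, each with at most $2^{L\kappa}$ leaves, with the following properties.*

*(a) For every $f$ with continuous mixed derivatives, some $g\in\mathcal F(\mathcal C)$ satisfies*
$$
\|f-g\|_\infty\le(2T+2)^d\,2^{-L}\max_{S\in\Gamma}\|\partial_Sf\|_\infty+2^d\max_{\emptyset\ne S\notin\Gamma}\|\partial_Sf\|_\infty ,
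$$
*where an empty maximum is zero.*

*(b) Every $g\in\mathcal F(\mathcal C)$ satisfies $\|g\|_\infty^2\le\dim\mathcal F(\mathcal C)\int g^2\,dx$.*

*Proof.* Put $k_{t,i}=\lfloor Lv_{t,i}\rfloor$. Let tree $t$ be the uniform grid with $2^{k_{t,i}}$ intervals in direction $i$. It has at most $2^{L\kappa}$ leaves.

In one variable, let $M_j$ be the operator that averages over dyadic intervals of length $2^{-j}$. Put $H_0=M_0$ and $H_j=M_j-M_{j-1}$ for $j\ge1$. For $l\in\mathbb N_0^d$, let $H_l=H_{l_1}\otimes\cdots\otimes H_{l_d}$. These are the orthogonal projections onto the levels of the tensor Haar basis. The functions constant on the leaves of tree $t$ form the sum of the ranges of $H_l$ over $l\le k_t$. Hence
$$
\mathcal F(\mathcal C)=\bigoplus_{l\in\Lambda}\operatorname{range}H_l,\qquad\Lambda=\{l:\ l\le k_t\text{ for some }t\}.
$$

The orthonormal Haar functions of one level have disjoint supports of equal volume that tile the cube. Each has constant modulus on its support. At every point, the sum of their squares therefore equals their number. Summing over $l\in\Lambda$ and applying Cauchy–Schwarz gives (b).

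For $j\ge1$, each value of $H_j\phi$ is $\pm\frac12$ times an average of differences $\phi(z+2^{-j})-\phi(z)$. Applying this in each direction of $S=\operatorname{supp}l$, and writing the resulting mixed difference as an integral of $\partial_Sf$, gives
$$
\|H_lf\|_\infty\le2^{-\|l\|_1}\|\partial_Sf\|_\infty\qquad(l\ne0).\tag{2}
$$
Since $\sum_l2^{-\|l\|_1}=2^d$, the series $\sum_lH_lf$ converges absolutely and uniformly. Its sum is $f$, because $f$ is continuous.

Take $g=\sum_{l\in\Lambda}H_lf$, and note that $0\in\Lambda$. By (2), the omitted terms with support outside $\Gamma$ contribute at most the second term in (a). The other omitted indices form the set
$$
\Lambda'=\{l\notin\Lambda:\ \operatorname{supp}l\in\Gamma\}.
$$
If $\operatorname{supp}l\in\Gamma$ and $\|l\|_1\le L$, then $l/\|l\|_1\le v_t$ for some $t$, and so $l\le k_t$. Thus $\|l\|_1>L$ on $\Lambda'$.

Let $l$ be a coordinatewise minimal element of $\Lambda'$, and suppose $l_i>0$. Then $l-e_i\in\Lambda$, so $l-e_i\le k_t$ for some $t$. Since $l\not\le k_t$, we get $l_i=k_{t,i}+1$. Each coordinate of a minimal element thus has at most $T+1$ possible values, and there are at most $(T+1)^d$ minimal elements. Every element of $\Lambda'$ dominates one of them. Therefore
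$$
\sum_{l\in\Lambda'}2^{-\|l\|_1}\le(T+1)^d\,2^d\,2^{-L},
$$
and (2) gives (a). ∎

### S1.2. An accurate tree-sum gives a cover

In this subsection, $f$ has continuous mixed derivatives, $\Gamma$ is an interaction family, and $U\subseteq[0,1]^d$ is a closed cube of positive volume such that
$$
|\partial_Sf|\ge\beta>0\quad\text{on }U,\text{ for every maximal }S\in\Gamma.\tag{3}
$$
Constants may depend on $|U|$ and $\beta$. Under Assumption A, such a cube exists for $\Gamma=\Gamma(f)$. The arguments apply to all finite partitions into boxes, whether or not they are recursive.

Given $0<\varepsilon<1$, define $v_t(x)\in[0,\infty)^d$ by writing the side lengths of the leaf of tree $t$ that contains $x$ as
$$
\varepsilon^{v_{t,1}(x)},\dots,\varepsilon^{v_{t,d}(x)}.
$$
These vectors can change abruptly with $x$. The main step below is to find a box all of whose corners leave the same point $u$ uncovered.

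**Lemma 3 (Uncovered points force error).** *Let $W\subseteq\mathcal P(\Gamma)$ have $N$ elements. Suppose that $v_1(x),\dots,v_T(x)$ fail to cover $W$ for all $x$ in a subset of $U$ of volume at least $|U|/2$. Then every $g\in\mathcal F(\mathcal C)$ satisfies*
$$
\big|\{x\in U:\ |f(x)-g(x)|\ge c\,(TN)^{-A}\varepsilon\}\big|\ \ge\ \frac{|U|}{8N}.
$$

*Proof.* Put
$$
\delta=\frac1{8N},\qquad\eta=\frac{|U|}{8TN},\qquad\gamma=\frac{\delta^{2^d}}{4d},\qquad\theta=\beta\Big(\frac{\gamma\eta}4\Big)^d\varepsilon .
$$
Then $\theta\ge c(TN)^{-A}\varepsilon$. Suppose, for a contradiction, that $|f-g|\ge\theta$ only on a subset of $U$ of volume less than $\delta|U|$.

*Step 1: fix an uncovered point.* By the pigeonhole principle there are $u\in W$ and a Borel set $G_0\subseteq U$ with $|G_0|\ge|U|/(2N)$, such that $u\not\le v_t(x)$ for all $t$ and all $x\in G_0$. Choose a maximal $S\in\Gamma$ containing $\operatorname{supp}u$.

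Let $R$ be a leaf of tree $t$ that contains some $x\in G_0$. There is a direction $i$ with $u_i>v_{t,i}(x)\ge0$. Fix one and call it $i(R)$. Then $i(R)\in S$, and the side of $R$ in this direction is longer than $\varepsilon^{u_{i(R)}}$.

*Step 2: trim the leaves.* For each such leaf $R$, delete from $G_0$ the points of $R$ within distance $\eta\varepsilon^{u_{i(R)}}$ of either end of $R$ in direction $i(R)$. This removes volume at most $2\eta|R|$. Summed over all leaves of all trees, the loss is at most $2\eta T=|U|/(4N)$. Delete also the points where $|f-g|\ge\theta$. The remaining set $G$ has $|G|\ge\delta|U|$.

*Step 3: find a box with all corners in $G$.* The sides of $U$ have length at least $|U|\ge\eta$. For each $i\in S$ we can therefore divide the $i$-th side into equal intervals of length
$$
h_i\in\big[\tfrac12\eta\varepsilon^{u_i},\ \eta\varepsilon^{u_i}\big].
$$
Draw $a$ uniformly from $U$. For each $i\in S$, draw $a_i'$ independently and uniformly from the interval containing $a_i$. For $\omega\subseteq S$, let the corner $z^\omega$ be obtained from $a$ by replacing $a_i$ with $a_i'$ for all $i\in\omega$.

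Condition on the selected intervals and on the coordinates of $a$ outside $S$, and apply Lemma 10 to the indicator of $G$. Averaging with Jensen's inequality gives
$$
\mathbb P\{z^\omega\in G\text{ for all }\omega\subseteq S\}\ge\delta^{2^{\#S}}\ge\delta^{2^d}.
$$
The probability that $|a_i-a_i'|<\gamma h_i$ for some $i\in S$ is at most $2d\gamma=\delta^{2^d}/2$. So we may fix an outcome in which all corners lie in $G$ and
$$
\gamma h_i\le|a_i-a_i'|\le h_i\qquad(i\in S).
$$

*Step 4: take the mixed difference.* For a function $\phi$, write
$$
\square\phi=\sum_{\omega\subseteq S}(-1)^{\#\omega}\phi(z^\omega).
$$
Suppose that a leaf $R$ contains a corner. That corner lies in $G$, so $i(R)$ is defined. By Step 2, the corner is at distance more than $h_{i(R)}$ from both ends of $R$ in direction $i(R)$. Exchanging $a_{i(R)}$ and $a'_{i(R)}$ therefore gives another corner in $R$, with the opposite sign. This exchange pairs off all corners in $R$. Hence $\square\mathbf 1_R=0$ for every leaf, and $\square g=0$. It follows that
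$$
|\square f|=|\square(f-g)|<2^d\theta .
$$
On the other hand, $\square f$ is, up to sign, the integral of $\partial_Sf$ over the box spanned by the corners. By (3), $\partial_Sf$ has constant sign there. Using $\sum_{i\in S}u_i=1$, we get
$$
|\square f|\ge\beta\prod_{i\in S}\gamma h_i\ge\beta\Big(\frac{\gamma\eta}2\Big)^d\varepsilon=2^d\theta .
$$
This is a contradiction. ∎

**Lemma 4 (Large leaves force error).** *Let $\kappa=\kappa_T(\mathcal P(\Gamma))$, $0<\mu\le1$ and $\ell=\log(e/\mu)$. Suppose that, for all $x$ in a subset of $U$ of volume at least $|U|/2$, each of the $T$ leaves containing $x$ has volume at least $\mu$. Then every $g\in\mathcal F(\mathcal C)$ satisfies*
$$
\big|\{x:\ |f(x)-g(x)|\ge c\,(T\ell)^{-A}\mu^{1/\kappa}\}\big|\ \ge\ c\,\ell^{-d}.
$$
*If $W$ is a finite witness, then $\ell$ may be replaced by $\#W$.*

*Proof.* Let $W\subseteq\mathcal P(\Gamma)$ be finite and nonempty. Put $\kappa'=\kappa_T(W)$ and $\varepsilon=\mu^{1/\kappa'}/2$. For $x$ as in the hypothesis,
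$$
\varepsilon^{\|v_t(x)\|_1}\ge\mu>\varepsilon^{\kappa'} .
$$
So $\|v_t(x)\|_1<\kappa'$ for all $t$, and these vectors cannot cover $W$. Lemma 3 applies, which proves the claim for a finite witness.

In general, take $W=\mathcal P_q(\Gamma)$ from Lemma 11, with $q=\lceil\ell\rceil$. Then $\#W\le(3\ell)^d$ and $\kappa\le\kappa'+d/q$. Since $\kappa,\kappa'\ge1$, we have $1/\kappa'\le1/\kappa+d/q$. Therefore $\mu^{1/\kappa'}\ge e^{-d}\mu^{1/\kappa}$, and Lemma 3 gives the result. ∎

### S1.3. Proof of Theorem 1

For the upper bound, apply Lemma 2 with $\Gamma=\Gamma(f)$, an optimal cover, and $2^{L\kappa}=1+m/T$. The trees have at most $T(2^{L\kappa}-1)=m$ splits. The error is at most
$$
CT^d(1+m/T)^{-1/\kappa}\le CT^{d+1}m^{-1/\kappa}.
$$

For the lower bound, note that $T$ trees with at most $m$ splits have at most $m+T$ leaves. Put $\mu=|U|/(2(m+T))$. The leaves of volume less than $\mu$ occupy volume at most $|U|/2$, so Lemma 4 applies. Here $\ell\le CT\log m$ and $\mu^{1/\kappa}\ge cT^{-1}m^{-1/\kappa}$. Integrating $(f-g)^2$ over the set in Lemma 4, where the density is at least $\pi_{\min}$, gives the bound. With a finite witness and fixed $T$, the quantity $\ell$ is replaced by a constant. ∎

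### S1.4. Arbitrary infinitely differentiable functions

Without Assumption A, different interactions may be active in different regions. Let $\Gamma_x$ consist of all nonempty subsets of the sets $S$ with $\partial_Sf(x)\ne0$.

**Theorem 5 (The worst point determines the exponent).** *Let $f\in C^\infty([0,1]^d)$ be nonconstant, fix $T$, and put*
$$
\kappa^*=\max_{x:\,\Gamma_x\ne\emptyset}\kappa_T(\mathcal P(\Gamma_x)).
$$
*Then $e_{T,m}(f)=m^{-1/\kappa^*+o(1)}$ as $m\to\infty$.*

*Proof.* There are finitely many interaction families, so the maximum is attained at some $x$. Condition (3) holds for $\Gamma_x$ on a small cube containing $x$. The lower bound follows as in Sec. S1.3.

For the upper bound, fix $\alpha>0$ and an integer $k$ with $(k+1)\alpha\ge2$. Constants may now depend on $\alpha$ and $T$. For small $\varepsilon$, divide $[0,1]^d$ into $q^d$ equal cubes, where $q=\lceil\varepsilon^{-\alpha}\rceil$. Fix one such cube $Q$. Call a nonempty set $S$ *active* if $\sup_Q|\partial_Sf|>\varepsilon$. We claim that, for small $\varepsilon$, all active sets belong to a single nonempty family $\Gamma_x$. This is trivial if there are none.

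Consider tuples $(p_1,\dots,p_j)$, with $1\le j\le2^d$, of polynomials of degree at most $k$ and supremum norm one on the unit cube. The quantity $\max_z\min_i|p_i(z)|$ is continuous on this compact set of tuples. It is positive, since a product of nonzero polynomials is nonzero. So it is bounded below by some $c_0>0$.

On $Q$, each $\partial_Sf$ is within $Cq^{-k-1}\le C\varepsilon^2$ of its Taylor polynomial of degree $k$. Rescale and normalize the Taylor polynomials of the active sets. We obtain a point $x$ in the closure of $Q$ at which
$$
|\partial_Sf(x)|\ge c_0(\varepsilon-C\varepsilon^2)-C\varepsilon^2>0
$$
for every active $S$. This proves the claim, uniformly in $Q$.

Apply Lemma 2 on $Q$ with the family $\Gamma_x$ and $2^{-L}=\varepsilon$. Rescaling $Q$ to the unit cube can only decrease the derivatives. We get $T$ trees on $Q$, each with at most $\varepsilon^{-\kappa^*}$ leaves, whose sum has error at most $C\varepsilon$.

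Form the $t$-th global tree by first splitting into the $q^d$ cubes and then using the $t$-th tree of each cube. This takes at most $C\varepsilon^{-\kappa^*-\alpha d}$ splits in total. Hence $e_{T,m}(f)\le Cm^{-1/(\kappa^*+\alpha d)}$, and $\alpha$ was arbitrary. ∎

## S2. Generalization with oracle tree structures

Let $(\mathbf x^{(j)},y^{(j)})$, $j\le n$, be independent samples from the generative model, and let $\mathbf x\sim\pi$ be an independent query point. For a deterministic collection $\mathcal C$, let $\tilde f$ minimize the empirical squared error over $\mathcal F(\mathcal C)$.

The minimizers may disagree at $\mathbf x$, for example when $\mathbf x$ falls in an empty leaf. As in [1], we therefore allow an exceptional event. Call $(\mathcal C,\mathcal E)$ *admissible* if:

- the event $\mathcal E$ is determined by the feature vectors $\mathbf x^{(1)},\dots,\mathbf x^{(n)},\mathbf x$;
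- $\mathbb P\{\mathcal E\}\le(\log n)^{-d-1}$;
- outside $\mathcal E$, all minimizers agree at $\mathbf x$.

The last condition depends only on the features. It says that every element of $\mathcal F(\mathcal C)$ that vanishes at all training points also vanishes at $\mathbf x$. Define the oracle risk
$$
\mathcal R_{T,n}(f)=\inf\ \mathbb E\big\{(\tilde f(\mathbf x)-f(\mathbf x))^2\,\mathbf 1\{\mathcal E^c\}\big\},
$$
where the infimum is over admissible pairs with $T$ trees and any number of splits.

**Theorem 6 (Generalization exponent).** *Let $f$ satisfy Assumption A. For all sufficiently large $n$ and all $1\le T\le n^{1/(d+2)}$, with $\kappa=\kappa_T(f)$,*
$$
c\,(T\log n)^{-A}\,n^{-2/(\kappa+2)}\ \le\ \mathcal R_{T,n}(f)\ \le\ C\,T^A\,n^{-2/(\kappa+2)}.
$$
*The upper bound is attained with $\mathbb P\{\mathcal E\}\le n\exp(-cn^{1/(d+2)})$. If $T$ is fixed and there is a finite witness, then $\mathcal R_{T,n}(f)\asymp n^{-2/(\kappa+2)}$.*

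*Proof of the upper bound.* Take $\mathcal C$ from Lemma 2, with an optimal cover and $2^L=n^{1/(\kappa+2)}$. Let $p=\dim\mathcal F(\mathcal C)$. Since $\kappa\le d$,
$$
p\le Tn^{\kappa/(\kappa+2)}\le n^{1-1/(d+2)}.
$$
Let $g^*$ be the $L^2(\pi)$ projection of $f$ onto $\mathcal F(\mathcal C)$, and put $\rho=f-g^*$. Lemma 2(a) gives $\|\rho\|_{L^2(\pi)}^2\le CT^{2d}n^{-2/(\kappa+2)}$.

Let $\Psi(x)\in\mathbb R^p$ list an $L^2(\pi)$-orthonormal basis of $\mathcal F(\mathcal C)$. By Lemma 2(b),
$$
\|\Psi(x)\|_2^2=\sup_{0\ne g\in\mathcal F(\mathcal C)}\frac{g(x)^2}{\|g\|^2_{L^2(\pi)}}\le B:=\frac p{\pi_{\min}}.
$$

We use the following case of the matrix Chernoff bound [17, Theorem 1.1]. If $Z_1,\dots,Z_n$ are independent positive semidefinite $p\times p$ matrices with mean $I$ and operator norm at most $B$, then
$$
\mathbb P\Big\{\lambda_{\min}\Big(\frac1n\sum_jZ_j\Big)\le\frac12\Big\}\le p\,e^{-n/(8B)}.
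$$
Let $\hat\Sigma=n^{-1}\sum_j\Psi(\mathbf x^{(j)})\Psi(\mathbf x^{(j)})^\top$ and $\mathcal E=\{\lambda_{\min}(\hat\Sigma)\le1/2\}$. This event has the stated probability bound, and outside it the minimizer is unique. So $(\mathcal C,\mathcal E)$ is admissible for large $n$.

Outside $\mathcal E$, the coefficient vector of $\tilde f-g^*$ is
$$
\hat\Sigma^{-1}\cdot\frac1n\sum_{j=1}^n\Psi(\mathbf x^{(j)})\big(\rho(\mathbf x^{(j)})+\xi^{(j)}\big),
$$
and $\|\hat\Sigma^{-1}\|\le2$. The summands are independent. They have mean zero, because $\rho$ is orthogonal to $\mathcal F(\mathcal C)$. Since $\mathcal E$ does not involve the query point, Pythagoras' theorem bounds the risk by
$$
\|\rho\|^2_{L^2(\pi)}+\frac{4B}n\big(\|\rho\|^2_{L^2(\pi)}+\sigma^2\big)\le CT^{2d}n^{-2/(\kappa+2)}.\qquad∎
$$

*Proof of the lower bound.* Fix an admissible pair, let $U$ satisfy (3) for $\Gamma(f)$, and put $\mu=n^{-\kappa/(\kappa+2)}$. Let $U'$ be the set of points of $U$ that lie in some leaf of volume less than $\mu$.

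*Case 1: $|U'|\le|U|/2$.* Apply Lemma 4 to $g=\tilde f$, conditionally on the training sample. Since $\ell\le2\log n$,
$$
\mathbb P\big\{|\tilde f(\mathbf x)-f(\mathbf x)|\ge c(T\log n)^{-A}n^{-1/(\kappa+2)}\big\}\ge c(\log n)^{-d}.
$$
For large $n$, removing $\mathcal E$ loses at most half of this probability. This gives the bound. With a finite witness and fixed $T$, the logarithms in the display are replaced by constants.

*Case 2: $|U'|>|U|/2$.* For $x\in U'$, let $R(x)$ be the first of the $T$ leaves containing $x$ that has volume less than $\mu$. Let $N(x)$ be the number of training points in $R(x)$. By Markov's inequality, $N(x)\le2\pi_{\max}n\mu$ with probability at least $1/2$. So the event
$$
\{\mathbf x\in U',\ N(\mathbf x)\le2\pi_{\max}n\mu\}\cap\mathcal E^c\tag{4}
$$
has probability at least $\pi_{\min}|U|/4-\mathbb P\{\mathcal E\}\ge c$.

Outside $\mathcal E$, the least squares prediction has the form $\tilde f(\mathbf x)=\sum_jw_jy^{(j)}$, with weights that depend only on the features. If the responses were the values of some $g\in\mathcal F(\mathcal C)$, then $g$ would itself be a minimizer. Hence $\sum_jw_jg(\mathbf x^{(j)})=g(\mathbf x)$ for all such $g$.

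Take $g=\mathbf 1_{R(\mathbf x)}$. The weights of the $N(\mathbf x)$ training points in this leaf sum to one, so $\sum_jw_j^2\ge1/N(\mathbf x)$. On the event (4), the variance of $\tilde f(\mathbf x)$ given the features is therefore
$$
\sigma^2\sum_jw_j^2\ge\frac{\sigma^2}{2\pi_{\max}n\mu}=c\,n^{-2/(\kappa+2)}.
$$
The conditional mean squared error is at least this variance, which completes the proof. ∎

## S3. Computing the effective dimension

**Theorem 7 (Values of $\kappa_T$).** *Let $\Gamma$ be an interaction family. Let $s$ be the number of features that occur in $\Gamma$, let $r$ be the largest size of a set in $\Gamma$, and write $\kappa_T=\kappa_T(\mathcal P(\Gamma))$.*

*(a) $\kappa_1=s$. If $r=1$, then $\kappa_T=\lceil s/T\rceil$.*

*(b) $\kappa_T(\Delta_2)=1+1/T$.*

*(c) $\kappa_2(\Delta_d)=d-\lfloor d^2/4\rfloor/d$.*

*(d) If $r\ge2$, then $1+T^{-1/(r-1)}\le\kappa_T\le1+A\,T^{-1/(r-1)}$.*

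*(e) If $T\to\infty$ and $d/\log T\to\infty$, then $\kappa_T(\Delta_d)=(1+o(1))\,d/\log T$.*

*(f) $\kappa_T$ is the least value of finitely many linear programs with integer coefficients. In particular, it is rational.*

*In (a)–(c) there are finite witnesses.*

*Proof.* (a) Some vector must cover at least $\lceil s/T\rceil$ of the $s$ vertices, so its norm is at least $\lceil s/T\rceil$. For $T=1$, the indicator vector of the $s$ features is a cover. For $r=1$, divide these features as evenly as possible into $T$ groups and use the indicator vectors of the groups.

(b) The vectors $(t/T,\ 1-(t-1)/T)$, $1\le t\le T$, form a cover. Conversely, some vector covers two of the $T+1$ points $(j/T,1-j/T)$, $0\le j\le T$. Its norm is at least $1+1/T$.

(c) Partition $[d]$ into sets $J,J'$ of sizes $a,b$. Let $v_1$ equal $1$ on $J$ and $b/d$ on $J'$. Let $v_2$ equal $a/d$ on $J$ and $1$ on $J'$. Both have norm $d-ab/d$. If $u\in\Delta_d$ and $u\not\le v_1$, then $u_j>b/d$ for some $j\in J'$. All other coordinates are then below $a/d$, so $u\le v_2$. Taking $a=\lfloor d/2\rfloor$ gives the upper bound.

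Conversely, given a cover, let $J=\{i:v_{1,i}\ge1\}$, let $J'$ be its complement, and let $a,b$ be their sizes. Then $v_2\ge1$ on $J'$. If either set is empty, some norm is at least $d$. If $v_1\ge b/d$ on all of $J'$, then $\|v_1\|_1\ge d-ab/d$. Otherwise, choose $j\in J'$ with $v_{1,j}<b/d$. The points $(ae_i+be_j)/d$, $i\in J$, must all be covered by $v_2$, so $\|v_2\|_1\ge d-ab/d$. Finally, $ab\le\lfloor d^2/4\rfloor$. This argument uses only points with coordinates in $d^{-1}\mathbb Z$.

(d) Choose $S\in\Gamma$ with $\#S=r$, and consider the face of $\Delta_d$ supported on $S$. The points of this face covered by a vector $v$ lie in
$$
\{v_S-w:\ w\in[0,\infty)^S,\ \|w\|_1=\|v_S\|_1-1\}.
$$
This set is either empty or a reflected copy of the face, scaled by $\|v_S\|_1-1$. Comparing $(r-1)$-dimensional volumes gives $T(\kappa_T-1)^{r-1}\ge1$.

For the upper bound, use the vectors $u'+q^{-1}\mathbf 1_S$, where $S\in\Gamma$ and $u'\in\mathcal P_q(\Gamma)$ is supported in $S$. By Lemma 11 they form a cover. There are at most $2^d(q+1)^{r-1}$ of them, each of norm at most $1+r/q$. Choose the largest integer $q\ge1$ with $2^d(q+1)^{r-1}\le T$. If there is none, then $T<4^d$ and the bound $\kappa_T\le d$ suffices.

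(e) Put $k=\log T$. For an optimal cover, the boxes $[0,v_t]$ cover the solid simplex $\{u\ge0:\|u\|_1\le1\}$. For any set $S$ of $j$ coordinates, comparing volumes in $\mathbb R^S$ gives
$$
\sum_{t=1}^T\prod_{i\in S}v_{t,i}\ge\frac1{j!}.
$$
By Maclaurin's inequality, the average of $\prod_{i\in S}v_{t,i}$ over all such $S$ is at most $(\|v_t\|_1/d)^j$. Thus
$$
\kappa_T(\Delta_d)\ge d\,(T\,j!)^{-1/j}\qquad(1\le j\le d).
$$
Take $j=\lceil k\rceil$. Then $T^{-1/j}\ge1/e$ and $(j!)^{1/j}=(1+o(1))k/e$, which gives the lower bound.

For the upper bound we use a random cover. First suppose $d\le k^4$. Let $\lambda=k-\sqrt k$, and let $v$ have independent exponential coordinates with rate $\lambda$. For every $u\in\Delta_d$,
$$
\mathbb P\{v\ge u\}=e^{-\lambda}.
$$
Given this event, $v-u$ again has independent exponential coordinates with rate $\lambda$. Their sum has mean $d/\lambda$ and standard deviation $\sqrt d/\lambda$. By Cantelli's inequality,
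$$
\mathbb P\Big\{v\ge u\ \text{ and }\ \|v\|_1\le1+\frac{d+\sqrt d}\lambda\Big\}\ge\frac{e^{-\lambda}}2 .
$$
Draw $T$ independent copies of $v$, and replace those that violate the norm bound by zero. A given $u$ remains uncovered with probability at most $\exp(-e^{\sqrt k}/2)$. The set in Lemma 11 with $q=d$ has at most $(k^4+1)^{k^4}$ points. For large $k$, a union bound shows that some outcome covers all of them. Lemma 11 then gives
$$
\kappa_T(\Delta_d)\le2+\frac{d+\sqrt d}\lambda=(1+o(1))\frac dk .
$$

If $d>k^4$, divide the coordinates into $d'=\lceil k^2\rceil$ groups of size at most $\lceil d/d'\rceil$. The group sums of any $u\in\Delta_d$ form a point of $\Delta_{d'}$. So a cover of $\Delta_{d'}$ becomes a cover of $\Delta_d$ when each entry is repeated across its group. By the first case,
$$
\kappa_T(\Delta_d)\le\lceil d/d'\rceil\,\kappa_T(\Delta_{d'})\le(1+o(1))\frac dk .
$$

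(f) We claim that $v_1,\dots,v_T$ form a cover if and only if, for every $S\in\Gamma$ and every map $\tau:[T]\to S$,
$$
\sum_{i\in S}\max\{v_{t,i}:\ \tau(t)=i\}\ge1,\tag{5}
$$
where an empty maximum is zero. If (5) fails, add the same positive amount to each maximum so that they sum to one. This gives an uncovered point with support $S$. Conversely, if $u$ is uncovered, choose $\tau(t)$ with $u_{\tau(t)}>v_{t,\tau(t)}$. Then (5) fails for $S=\operatorname{supp}u$.

Each condition (5) is a finite disjunction of linear inequalities with integer coefficients. The covers thus form a finite union of polyhedra, and minimizing $\max_t\|v_t\|_1$ over each of them is a linear program. ∎

**Corollary 8 (Number of trees needed for the univariate rate).** *Let $f$ satisfy Assumption A, with largest interaction of order $r\ge2$. A sequence of positive integers $T_n$ satisfies $\mathcal R_{T_n,n}(f)\le n^{-2/3}(\log n)^{O(1)}$ if and only if*
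$$
\liminf_{n\to\infty}\ T_n\Big(\frac{\log\log n}{\log n}\Big)^{r-1}>0 .
$$

*Proof.* Consider first those $n$ with $T_n\le\lceil(\log n)^{r-1}\rceil$, and write $\kappa=\kappa_{T_n}(f)$. By Theorem 6,
$$
\log\big(n^{2/3}\mathcal R_{T_n,n}(f)\big)=\frac{2(\kappa-1)}{3(\kappa+2)}\log n+O(\log\log n).
$$
By Theorem 7(d), the first term is of order $T_n^{-1/(r-1)}\log n$. This proves the equivalence along these $n$. Along the remaining $n$ both conditions hold, since $\mathcal R_{T,n}$ is nonincreasing in $T$. ∎

## S4. Optimality of disentanglement

**Theorem 9 (Disentangled and unrestricted tree-sums).** *Let $f$ be as in (1), where each $f_k$ has continuous mixed derivatives and $\partial_{I_k}f_k\not\equiv0$.*

*(a) The oracle risk over disentangled collections of $K$ trees is $\asymp n^{-2/(d_{\max}+2)}$.*

*(b) If $d>K(d_{\max}-1)$, then $\kappa_K(f)=d_{\max}$ and $\mathcal R_{K,n}(f)\asymp n^{-2/(d_{\max}+2)}$. Otherwise,*
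$$
\kappa_K(f)\le d_{\max}-\frac1{d+1},
$$
*and $\mathcal R_{K,n}(f)$ is smaller than the disentangled risk by a power of $n$.*

*(c) For two blocks of sizes $1$ and $3$, $\kappa_2(f)=8/3$ and $\mathcal R_{2,n}(f)\asymp n^{-3/7}$.*

*(d) If all blocks but one have size $1$, then $\kappa_K(f)=(1+o(1))\,d_{\max}/\log K$ as $K\to\infty$ and $d_{\max}/\log K\to\infty$.*

*(e) If $\kappa_T(f)<2$, the upper bounds in Theorems 1 and 6 are attained by trees that each split within a single block.*

*Proof.* The maximal sets of $\Gamma(f)$ are the blocks. Since $\partial_{I_k}f$ depends only on $\mathbf x_{I_k}$, Assumption A holds. The polyhedron $\mathcal P(\Gamma(f))$ is the union of the $K$ simplices supported on the blocks. Write $D=d_{\max}$.

(a) The proof of the upper bound in Theorem 6 works for any cover whose norms are at most $\kappa\le d$. Apply it to $v_k=\mathbf 1_{I_k}$ with $\kappa=D$. The resulting grids are disentangled.

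For the lower bound, repeat the proof of Theorem 6 with $\kappa$ replaced by $D$. Case 2 is unchanged. In Case 1, let $I_k$ be a largest block, and put $W=\{e_i:i\in I_k\}$ and $\varepsilon=\mu^{1/D}/2$. For $t\ne k$, the vector $v_t(x)$ vanishes on $I_k$. For $x\in U\setminus U'$ we have $\|v_k(x)\|_1<D$, so $W$ is not covered. Lemma 3 with $N=D$ now replaces Lemma 4, and no logarithm appears.

(b) The cover in (a) gives $\kappa_K\le D$, and the $d$ vertices give $\kappa_K\ge\lceil d/K\rceil$. If $d>K(D-1)$, these bounds agree. The vertices are then a finite witness, and Theorem 6 gives the rate.

Now suppose $d\le K(D-1)$. Call a block *large* if it has size $D$, and *small* otherwise. If there are $q$ large blocks, then
$$
\sum_{k\text{ small}}(D-1-d_k)=K(D-1)-d+q\ge q .
$$
So we can assign each large block to a small block in such a way that small block $k$ receives at most $D-1-d_k$ large blocks.

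Let $\eta=1/(d+1)$, and start from $v_k=\mathbf 1_{I_k}$. For each large block $I_k$, choose a feature $j_k\in I_k$ and lower the entry $v_{k,j_k}$ to $1-\eta$. In the vector of the assigned small block, put $1$ at $j_k$ and $\eta$ at the other features of $I_k$.

Let $u$ lie in the simplex of a large block $I_k$. If $u_{j_k}\le1-\eta$, then $u\le v_k$. Otherwise its other coordinates are less than $\eta$, and it is covered by the vector of the assigned small block. The simplices of the small blocks remain covered. The vectors of large blocks have norm $D-\eta$. Those of small blocks have norm at most $D-1+\eta d=D-\eta$. Theorem 6 and part (a) give the comparison of risks.

(c) Let the blocks be $\{1\}$ and $\{2,3,4\}$. The two vectors displayed in Sec. 5 have norm $8/3$. They form a cover: $v_2$ covers $e_1$, and a point $u$ of the triangle is covered by $v_1$ if $u_4\le2/3$ and by $v_2$ otherwise.

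Suppose that some cover has both norms below $8/3$. Each vector covers at most two of the four vertices. After relabeling, $v_1$ covers $e_2,e_3$ and $v_2$ covers $e_1,e_4$. Then $v_{1,4}<2/3$, so $v_2$ must cover both $(e_2+2e_4)/3$ and $(e_3+2e_4)/3$. This forces $\|v_2\|_1\ge8/3$, a contradiction. The points with coordinates in $\frac13\mathbb Z$ are thus a finite witness, and Theorem 6 gives the rate.

(d) Restricting a cover to the large block gives $\kappa_K(f)\ge\kappa_K(\Delta_D)$. Conversely, add the $K-1$ remaining vertices to distinct vectors of an optimal cover of $\Delta_D$. This gives $\kappa_K(f)\le\kappa_K(\Delta_D)+1$. Now apply Theorem 7(e).

(e) A vector that covers points from the simplices of two different blocks has norm at least $2$. So each vector of an optimal cover serves at most one block, and its other entries can be set to zero. The grids of Lemma 2 then split within single blocks. ∎

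## S5. Helper lemmas on boxes and rounding

The first lemma is the standard box inequality [14, 15]. We include its short proof.

**Lemma 10 (Box inequality).** *Let $a_1,a_1',\dots,a_s,a_s'$ be independent, with $a_i'$ distributed as $a_i$. For $\omega\subseteq[s]$, let $z^\omega$ have coordinates $a_i'$ for $i\in\omega$ and $a_i$ otherwise. Every bounded measurable $F\ge0$ satisfies*
$$
\mathbb E\prod_{\omega\subseteq[s]}F(z^\omega)\ge\big(\mathbb EF(a)\big)^{2^s}.
$$

*Proof.* We use induction on $s$, the case $s=0$ being trivial. Let $Y=\prod_{\omega\subseteq[s-1]}F(z^\omega)$. Given the first $s-1$ pairs, the full product is the product of two independent copies of $Y$. By Cauchy–Schwarz, its expectation is at least $(\mathbb EY)^2$. The induction hypothesis, applied conditionally on $a_s$, and Jensen's inequality give
$$
\mathbb EY\ge\mathbb E\Big\{\big(\mathbb E\{F(a)\mid a_s\}\big)^{2^{s-1}}\Big\}\ge\big(\mathbb EF(a)\big)^{2^{s-1}}.\qquad∎
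$$

**Lemma 11 (Rounding).** *For an integer $q\ge1$, let $\mathcal P_q(\Gamma)=\mathcal P(\Gamma)\cap q^{-1}\mathbb Z^d$, a set with at most $(q+1)^d$ elements. For every $u\in\mathcal P(\Gamma)$ with support $S$, there is $u'\in\mathcal P_q(\Gamma)$ supported in $S$ such that $u\le u'+q^{-1}\mathbf 1_S$. Consequently,*
$$
\kappa_T(\mathcal P(\Gamma))\le\kappa_T(\mathcal P_q(\Gamma))+\frac dq .
$$

*Proof.* The fractional parts of the numbers $qu_i$ sum to an integer $j$, which is at most the number of non-integer entries. Round $j$ of these entries up and the others down, then divide by $q$. This gives $u'$. Adding $1/q$ to every entry of a cover of $\mathcal P_q(\Gamma)$ therefore gives a cover of $\mathcal P(\Gamma)$. ∎
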